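\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Plateau Phenomenon in ReLU Networks Beyond Fixed Activation Patterns: Uniform Rates, Escape and Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a ReLU network trained by gradient flow typically falls through a sequence of plateaux. For univariate two-layer networks with fixed inner weights, Ainsworth and Shin proved that the loss relaxes exponentially towards a least squares level. Their estimate lasts only while the activation pattern is constant, and its rate degenerates when a coefficient becomes small.

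We remove both restrictions. For almost every label vector, the loss along every trajectory decreases at least in proportion to its distance from a finite set of least squares levels. On any bounded range of knots the constant is explicit, is independent of the coefficients, and has the optimal order $1/n$ in the width $n$. We then determine the last plateau with no assumption on the trajectory. For all labels, the loss approaches a least squares level at the rate $O(t^{-1/3})$, which is optimal. For almost all labels, either the parameters converge exponentially, or some knots escape to infinity and the excess loss is asymptotic to an explicit multiple of $t^{-1/3}$. Training the inner weights eliminates the second alternative: in every dimension and for almost all labels, every trajectory converges exponentially.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are trained by gradient methods, and much of the cost of training is incurred while the loss barely moves. These long flat stretches of the loss curve are known as plateaux \cite{SaadSolla,FukumizuAmari}. Exponential convergence of gradient methods is known in a number of special situations: for very wide networks \cite{DuZhai}, for orthogonal or weakly correlated inputs \cite{Boursier,Dana}, for a linear target \cite{Tinaz}, and for linear networks \cite{ZhangPeyre}. In these situations the trajectory reaches a global minimum. A network of moderate width trained on general data need not do so, and one would like to know at which heights its loss can stall and how quickly it moves between them.

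Ainsworth and Shin \cite{AS} studied these questions for the network $\sum_{j=1}^n c_j\max\{x-b_j,0\}$. Their main theorem \cite[Theorem~3.1]{AS} concerns a \emph{stage}, that is, a time interval $[t_s,t_{s+1})$ during which no knot $b_j$ crosses a training point. On a stage, the loss $\cL$ satisfies
\begin{equation}\label{eq:AS}
\cL(t)-Q_0\le(\cL(t_s)-Q_0)\exp\Big(-\int_{t_s}^t \mathbf r_{\min}(v)\,dv\Big),
\end{equation}
together with a companion lower bound. Here $Q_0$ is the error of a piecewise linear least squares fit determined by the stage. For fixed data, the guaranteed value of $\mathbf r_{\min}$ is of order $(c_{\min}^{-2}+n^2)^{-1}$, where $c_{\min}$ is the smallest modulus of the relevant coefficients.

Three difficulties remain. The rate is lost when a coefficient approaches zero. The estimate must be restarted at every change of stage, and its proof does not cover knots that stick to training points, where knots are known to accumulate \cite{Williams}. Finally, even an infinitely long stage need not bring the loss near $Q_0$. For instance, fit the two points $(0,3)$ and $(1,1)$ with one neuron, starting from $b=-1$, $c=1$. The activation pattern never changes, $c$ never vanishes, and $Q_0=0$. Yet we shall see that
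\begin{equation}\label{eq:motivation}
b(t)\sim-(6t)^{1/3},\qquad \cL(t)-1\sim\Big(\frac{4}{3t}\Big)^{1/3}\qquad(t\to\infty).
\end{equation}

The general theory of gradient inequalities \cite{Polyak,Loj,BDL} does not resolve these difficulties, because it applies to bounded trajectories and does not identify the exponent. For ReLU networks with piecewise polynomial target and density, it shows that the risk converges at the rate $O(1/t)$ along trajectories that do not diverge \cite{Eberle}. The exponent $1/2$, which yields exponential convergence, holds for almost every attainable target at the zero-loss minima of smooth models whose image has positive measure \cite[Proposition~3.4]{JoszOuyang}. Sharp exponents are also known at the minimizers of matrix factorization problems \cite{JoszOuyang,Elhishi}. A plateau, however, usually lies at positive loss, and it may lie at a saddle, at a point of nondifferentiability, or at infinity. Local minima at infinity are studied in \cite{JoszLi}, and a qualitative alternative between convergence and divergence is proved for smooth activations in \cite{Kranz}.

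Our results hold for every width and every initialization. Below, ``generic'' excludes an explicit closed null set of label vectors.
\begin{itemize}
\item For generic labels we replace \eqref{eq:AS} by an inequality that holds across changes of stage, with knots stuck at training points, and with vanishing coefficients (Theorem~\ref{thm:main}). Its rate has the optimal order $1/n$. It controls the departure from a plateau as well as the arrival (Corollary~\ref{cor:stair}).
\item For all labels, the loss converges to a least squares level at the optimal rate $O(t^{-1/3})$. For generic labels, exponential convergence and the behavior in \eqref{eq:motivation} are the only possibilities, and we compute the constants in the latter (Theorem~\ref{thm:asym}).
\item If the inner weights are also trained, then for generic labels every trajectory converges exponentially, in any input dimension. For balanced initializations the rate depends on the data alone (Theorem~\ref{thm:multi}).
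\end{itemize}

Section~\ref{sec:setup} defines the flow and the plateau levels, and section~\ref{sec:flow} contains the analysis of the univariate model. Trained inner weights are treated in section~\ref{sec:avoid}. The examples in section~\ref{sec:examples} show that the results are sharp. The longer proofs are given in the appendices.

\section{Model Problem}\label{sec:setup}

Let $x_1<\dots<x_m$ be training points, $m\ge2$, with labels $y\in\R^m$. Translating points and knots together, we assume $x_1=0$. Put $h=\min\{1,\min_k(x_{k+1}-x_k)\}$ and $\phi(x)=\max\{x,0\}$. For $b\in\R$ define the vectors
\[
\psi(b)=\big(\phi(x_k-b)\big)_{k=1}^m,\qquad \chi(b)=\big(\mathbb I_{x_k>b}\big)_{k=1}^m .
\]
The output, residual and loss of the network with parameters $\theta=\{(b_j,c_j)\}_{j=1}^n$ are
\[
\bm f=\sum_{j=1}^n c_j\psi(b_j),\qquad r=\bm f-y,\qquad \cL=\tfrac12\|r\|^2 .
\]
Let $\partial\phi(x)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$. A \emph{solution} of the gradient flow is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, such that for almost every $t$
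\begin{equation}\label{eq:flow}
\dot b_j=c_j\sum_{k=1}^m\eta_{jk}r_k,\qquad \dot c_j=-\ip{r}{\psi(b_j)},\qquad\text{for some }\eta_{jk}\in\partial\phi(x_k-b_j).
\end{equation}
This includes the Filippov solutions used in \cite{AS}, which exist locally from every initial point \cite{Filippov}. We do not need uniqueness. A point is \emph{stationary} if the right-hand sides vanish for some admissible $\eta_{jk}$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac{d}{dt}\phi(x_k-b_j)=-\eta_{jk}\dot b_j$ almost everywhere, which gives the usual energy identity (cf.~\cite{Davis})
\begin{equation}\label{eq:energy}
\dot\cL=-\|\dot\theta\|^2\quad\text{for almost every }t.
\end{equation}
In particular $\|\theta(t)-\theta(0)\|^2\le t\cL(0)$, so local solutions extend to all $t\ge0$. If a solution converges, its limit is stationary: take times along which $\dot\theta\to0$ and the $\eta_{jk}$ converge.

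Following the approach of \cite{AS}, we project the residual onto spaces of piecewise linear functions. We assign a smaller space to a knot that sits on a training point, since such a knot may be unable to move:
\[
W(b)=\begin{cases}\spn\{\psi(b)\}&\text{if $b$ is a training point},\\ \spn\{\psi(b),\chi(b)\}&\text{otherwise}.\end{cases}
\]
The vectors $\xi_0=(1,\dots,1)^T$ and $\xi_k=\psi(x_k)$, $1\le k<m$, form a basis of $\R^m$. With the conventions $\xi_m=0$ and $x_0=-\infty$,
\[
W(x_k)=\spn\{\xi_k\}\quad(1\le k\le m),\qquad W(b)=\spn\{\xi_k,\xi_{k+1}\}\quad(x_k<b<x_{k+1}),
\]
and $W(b)=\{0\}$ for $b\ge x_m$. So every sum of spaces $W(b)$ belongs to the family $\cV$ of the $2^m$ spaces spanned by subsets of this basis. Writing $\Pi_V$ for the orthogonal projection onto $V$, set
\begin{equation}\label{eq:levels}
r_V=\Pi_Vy-y,\qquad Q_V=\tfrac12\|r_V\|^2,\qquad \cQ=\{Q_V:V\in\cV\}.
\end{equation}
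We call the elements of $\cQ$ \emph{levels}. If no knot is a training point, the height $Q_0$ in \eqref{eq:AS} is the level of $\sum_jW(b_j)$.

The labels are \emph{generic} if the numbers $Q_V$, $V\in\cV$, are pairwise distinct. For $V\ne V'$ the difference $Q_V-Q_{V'}$ is a nonzero quadratic form in $y$, so the nongeneric labels form a closed null set. In particular, labels perturbed by noise with a density are almost surely generic.

\section{Gradient Flow Analysis}\label{sec:flow}

\subsection{Plateau Phenomenon}

The role of $c_{\min}$ will be taken by a quantity that depends only on the data. For $0\le p\le m$, let $\gamma_p$ be the minimum of $1$ and the numbers
\[
\|\Pi_{W(b)}r_V\|,\qquad V=\sum_{\beta\in\mathcal B}W(\beta),\qquad W(b)\not\subset V,
\]
where $b\in\R$ and $\mathcal B\subset\R$ is a finite, possibly empty, set containing at most $p$ training points. There are finitely many such numbers. If one of them vanishes, then $Q_{V+W(b)}=Q_V$. Thus $\gamma_p>0$ for generic labels.

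\begin{theorem}\label{thm:main}
Suppose the labels are generic. Fix $R\ge0$ and $0\le p\le m$, and put
\[
\kappa=\frac{\gamma_p^2\,h^4}{12000\,m^4\,(1+x_m+R)^6}\cdot\frac1n .
\]
Let $\theta$ be any solution of \eqref{eq:flow}. At almost every time at which $\min_jb_j\ge-R$ and at most $p$ training points carry a knot, there is a sum $V$ of some of the spaces $W(b_1),\dots,W(b_n)$ such that
\begin{equation}\label{eq:main}
-\dot\cL\ \ge\ \kappa\,\max\Big\{|\cL-Q_V|,\ \ \|r-r_V\|^2,\ \sum_{j:\,W(b_j)\not\subset V}c_j^2\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:dist}
-\dot\cL\ge\kappa\,\dist(\cL,\cQ).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $p=m$ the condition on the training points is vacuous. Inequality \eqref{eq:main} describes every plateau with knots in the given range. Whenever the loss curve is nearly flat, the output is close to the least squares fit from a subfamily of the current knots, and every neuron that could enlarge that fit has a small coefficient. If no knot is a training point and $\min_jc_j^2>|\dot\cL|/\kappa$, the last sum in \eqref{eq:main} must be empty. Then $Q_V=Q_0$, and we obtain the differential form of \eqref{eq:AS} with rate $\kappa$. Small coefficients can therefore change the height of the plateau, but they do not affect the rate.

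The next statement makes no reference to stages, of which there may be arbitrarily many.

\begin{corollary}\label{cor:stair}
Suppose \eqref{eq:dist} holds almost everywhere on an interval $\mathcal I$.
\begin{enumerate}[(i)]
\item Let $Q^-<Q^+$ be consecutive levels. If $t_0<t_1$ lie in $\mathcal I$ and $\cL(t_0),\cL(t_1)\in(Q^-,Q^+)$, then
\[
\frac{\cL(t_1)-Q^-}{Q^+-\cL(t_1)}\le e^{-\kappa(t_1-t_0)}\,\frac{\cL(t_0)-Q^-}{Q^+-\cL(t_0)} .
\]
\item If $\mathcal I$ is unbounded, then $\theta(t)$ converges to a stationary point $\theta_\infty$ whose loss $\cL_\infty$ is a level, and $\cL(t)-\cL_\infty+\|\theta(t)-\theta_\infty\|^2=O(e^{-\kappa t})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the logarithm of the ratio has derivative $\dot\cL/(\cL-Q^-)+\dot\cL/(Q^+-\cL)\le-\kappa$. In (ii), the limit $\cL_\infty$ of the loss is a level, since otherwise $\dot\cL$ would eventually stay below a negative constant. For large $t$ we then have $\dist(\cL,\cQ)=\cL-\cL_\infty$, which gives the rate for the loss. By \eqref{eq:energy}, $\int_t^{t+1}\|\dot\theta\|\le(\cL(t)-\cL_\infty)^{1/2}$. Summing over unit intervals gives the rate for $\theta$.
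\end{proof}

By (i), the loss crosses the gap between two consecutive levels, except for a fraction $\delta$ at each end, within time $(2/\kappa)\log(1/\delta)$. Once it has dropped below a plateau, it moves away at least exponentially.

The constant $\gamma_m$ is a minimum over exponentially many spaces and may be very small. For noisy labels and fixed $p$, however, $\gamma_p$ is only polynomially small in $m$ and $h$. This includes the case $p=0$, in which the flow is classical.

\begin{proposition}\label{prop:noise}
Let $y$ have the law $N(y^0,\sigma^2I_m)$, with $y^0$ arbitrary and $\sigma>0$. For each $p$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gamma_p\ge\min\Big\{1,\frac{\delta\sigma h}{10(1+x_m)m^{p+4}}\Big\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\subsection{Convergence and Asymptotic Analysis}

The only hypothesis on the trajectory left in Theorem~\ref{thm:main} is the lower bound on the knots, and \eqref{eq:motivation} shows that it cannot be dropped. The next theorem describes what happens without it. The convergence theorem of \cite[Theorem~3.3]{AS} assumes that the trajectory remains in one stage and that coefficients do not vanish at infinity. Here nothing is assumed.

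\begin{theorem}\label{thm:asym}
Let $y\in\R^m$ be arbitrary, let $\theta$ be any solution of \eqref{eq:flow}, and let $\cL_\infty=\lim_{t\to\infty}\cL(t)$. Then $\cL_\infty\in\cQ$ and
\[
\cL(t)-\cL_\infty=O(t^{-1/3}).
\]
Moreover, exactly one of the following holds.
\begin{enumerate}[(a)]
\item $\theta(t)$ converges to a stationary point. If the labels are generic, the parameters and the loss converge exponentially.
\item There is a nonempty set $J$ such that $b_j(t)\to-\infty$ and $b_j(t)=O(t^{1/3})$ for $j\in J$, while the other knots are bounded. If the labels are generic, the space $V\in\cV$ with $Q_V=\cL_\infty$ contains $\xi_0$ but not $\xi_1$, the number $\Gamma=(\Pi_Vy)_1\ip{r_V}{\xi_1}$ is positive, and
\begin{equation}\label{eq:law}
b_j(t)\sim-\Big(\frac{3\Gamma t}{|J|}\Big)^{1/3}\quad(j\in J),\qquad
\cL(t)-\cL_\infty\sim\Big(\frac{|J|\,\Gamma^2}{3t}\Big)^{1/3}.
\end{equation}
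\end{enumerate}
The implied constants may depend on the solution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

In case (b) with generic labels, the limiting fit is a nonzero constant on $[x_1,x_2]$. The escaping neurons imitate this constant by a line whose slope is of order $1/|b_j|$. The unwanted slope costs about $\Gamma/|b_j|$ in loss, and the resulting force $\Gamma/b_j^2$ is shared among the $|J|$ knots. This accounts for the form of \eqref{eq:law}.

\section{Avoidance of the Algebraic Plateau}\label{sec:avoid}

Fixing the inner weights does not reduce the class of functions that networks can represent on an interval \cite[Proposition~2.1]{AS}. It does change the dynamics: the slow alternative \eqref{eq:law} disappears when those weights are trained. We prove this in every dimension.

Let $z_1,\dots,z_m\in\R^d$ be arbitrary inputs. Biases are included by appending a constant coordinate to the inputs. In this section and in Appendix~\ref{app:multi}, put $\psi(w)=(\phi(w\cdot z_k))_{k=1}^m$ and $\bm f=\sum_jc_j\psi(w_j)$, and define $r$ and $\cL$ as before. The flow is
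\begin{equation}\label{eq:flow2}
\dot w_j=-c_j\sum_{k=1}^m\eta_{jk}r_kz_k,\qquad \dot c_j=-\ip{r}{\psi(w_j)},\qquad \eta_{jk}\in\partial\phi(w_j\cdot z_k).
\end{equation}
Identity \eqref{eq:energy} and its consequences hold with the same proofs. For $w\in\R^d$, let $T(w)$ be the space of vectors orthogonal to all those $z_k$ with $w\cdot z_k=0$. Let $W(w)$ be the range of the linear map
\[
A_w:T(w)\to\R^m,\qquad (A_wv)_k=\mathbb I_{w\cdot z_k>0}\;v\cdot z_k .
\]
This map depends only on the signs of the numbers $w\cdot z_k$, so there are finitely many of them. We now take $\cV$ to be the family of all sums of spaces $W(w)$, including $\{0\}$, and define levels and generic labels as in section~\ref{sec:setup}. For any inputs, the nongeneric labels again form a closed null set.

\begin{theorem}\label{thm:multi}
Suppose the labels are generic. There is $\kappa_0>0$, depending only on the data, with the following property. For any width and any solution of \eqref{eq:flow2}, put
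\[
\Delta=\sum_{j=1}^n\max\{\|w_j(0)\|^2-c_j(0)^2,\,0\},\qquad \kappa=\frac{\kappa_0}{1+\Delta}.
\]
Then \eqref{eq:main}, with $W(w_j)$ in place of $W(b_j)$, holds for almost every $t\ge0$. Consequently both conclusions of Corollary~\ref{cor:stair} hold, and in particular
\[
\cL(t)-\cL_\infty+\|\theta(t)-\theta_\infty\|^2=O(e^{-\kappa t}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

If $|c_j(0)|\ge\|w_j(0)\|$ for all $j$, as for balanced initializations, the rate $\kappa=\kappa_0$ depends on neither the width nor the scale of the initialization. The proof is pointwise in $\theta$. It therefore also shows that, for generic labels, the loss has \L ojasiewicz exponent $1/2$ at every stationary point, including saddles and points of nondifferentiability.

\section{Examples}\label{sec:examples}

We return to the univariate flow \eqref{eq:flow}. Two of the examples use the smallest loss attainable with a single knot at $b<0$,
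\[
F(b)=\min_c\tfrac12\|c\psi(b)-y\|^2=\tfrac12\|y\|^2-\tfrac12\big(\ip{y}{u_0}\cos\vartheta+\ip{y}{u_1}\sin\vartheta\big)^2 .
\]
Here $\bar x$ is the mean of the $x_k$, the orthonormal vectors $u_0,u_1$ are the normalizations of $\xi_0$ and $\xi_1-\bar x\xi_0$, and $\vartheta\in(0,\pi/2)$ is the angle between $\psi(b)=\xi_1-b\xi_0$ and $u_0$. Note that $d\vartheta/db>0$ and that $\vartheta\to0$ as $b\to-\infty$.

\subsection{Some Labels Must Be Excluded}

Let $n=1$ and $y_m=0$, and put $v=x_m-b$. While $0<v<h$, the flow is $\dot v=-c^2v$, $\dot c=-cv^2$. If $c(0)=v(0)\in(0,h)$, then $c=v=(2t+c(0)^{-2})^{-1/2}$ and $\cL-\cL_\infty=c^4/2\sim1/(8t^2)$. The solution is bounded, but by Corollary~\ref{cor:stair} it satisfies \eqref{eq:dist} for no $\kappa>0$.

\subsection{The Dependence on the Width Is Optimal}

Take any generic labels, $R=1$ and $p=0$. The projection of $y$ onto $\spn\{\xi_0,\xi_1\}$ is nonzero, so $F$ is not constant on $(-1,0)$. Choose $b^0\in(-1,0)$ with $2\delta:=\dist(F(b^0),\cQ)>0$. Choose $\rho>0$ such that $[b^0-\rho,b^0+\rho]\subset(-1,0)$ and $F\ge F(b^0)-\delta$ on this interval.

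Start $n$ identical neurons at $b^0$, with the common coefficient chosen so that $\cL(0)=F(b^0)$. The flow is smooth while the knots are negative, so the neurons remain identical. Since $\|r\|\le\|y\|$, we have $n|c_j|\,\|\xi_1\|\le\|\bm f\|\le2\|y\|$. Hence $|\dot b_j|\le C/n$, with $C$ depending only on the data. For $t\le\rho n/C$ it follows that $F(b^0)-\delta\le\cL(t)\le F(b^0)$. During this time the loss stays at distance at least $\delta$ from $\cQ$ and falls by at most $\delta$. Thus \eqref{eq:dist} forces $\kappa\le C/(\rho n)$.

\subsection{Escape Occurs on an Open Set}

Suppose $\ip{y}{u_0}>0>\ip{y}{u_1}$. This says that the labels have positive mean and a decreasing regression line. By the formula for $F$, there is $b^0<0$ with $F'>0$ on $(-\infty,b^0]$. For any $n$, the initial points with
\[
b_1<b^0,\qquad b_j>x_m\quad(j\ge2),\qquad \cL<F(b^0)
\]
form a nonempty open set. From such a point the neurons $j\ge2$ never move, and $b_1$ never reaches $b^0$ because the loss does not increase. A stationary limit would satisfy $F'(b_1)=0$, which is impossible. So case (b) of Theorem~\ref{thm:asym} holds, with $J=\{1\}$. For generic labels of this kind, \eqref{eq:law} therefore occurs with positive probability under any nondegenerate Gaussian initialization, and the exponent $1/3$ cannot be improved.

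For the points $(0,3)$ and $(1,1)$ the levels are $5$, $9/2$, $1$ and $0$, so the labels are generic. Here $F'>0$ on $(-\infty,0)$, and the initial point $b=-1$, $c=1$ has loss $F(-1)$. The argument above applies with any $b^0\in(-1,0)$. We find $V=\spn\{\xi_0\}$, $Q_V=1$ and $\Gamma=2$, which proves \eqref{eq:motivation}.

\section{Conclusion}

For generic labels, exponential relaxation to a least squares level requires neither a fixed activation pattern nor coefficients bounded away from zero. The only obstruction is the escape of knots to infinity, which obeys an exact $t^{-1/3}$ law and is removed by training the inner weights. For arbitrary labels, no trajectory of the univariate model converges in loss more slowly than $t^{-1/3}$.

These results concern the flow in continuous time. They do not say which level is reached, and they do not bound the time spent very near an intermediate level, which depends on how closely the trajectory approaches a saddle.

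\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For any subspace $V\subset\R^m$, define $r_V$ and $Q_V$ by \eqref{eq:levels} and put $e=r-r_V$. Expanding $\|r-e\|^2$ gives
\begin{equation}\label{eq:id0}
\cL-Q_V=\ip re-\tfrac12\|e\|^2 .
\end{equation}
If $g$ is a vector with $\bm f-g\in V$, then $\Pi_{V^\perp}r=\Pi_{V^\perp}g+r_V$. Therefore
\begin{equation}\label{eq:id}
\begin{gathered}
e=\Pi_Vr+\Pi_{V^\perp}g,\\
\cL-Q_V=\tfrac12\|\Pi_Vr\|^2-\tfrac12\|\Pi_{V^\perp}g\|^2-\ip{\Pi_Vr}{g}+\ip rg .
\end{gathered}
\end{equation}

The following lemma serves for both network models. Its hypothesis (iv) plays a role similar to that of strict complementarity in the computation of \L ojasiewicz exponents for the Hadamard parametrization \cite{Ouyang}.

\begin{lemma}\label{lem:key}
Let $W_1,\dots,W_n$ be subspaces of $\R^m$, among which there are at most $K$ distinct nonzero ones. Let $\psi_j\in W_j$, $\bm f=\sum_jc_j\psi_j$, $r=\bm f-y$ and $\cL=\frac12\|r\|^2$. For $\mathcal S\subset\{W_1,\dots,W_n\}$ write $V_{\mathcal S}=\sum_{W\in\mathcal S}W$. Suppose that $\eps\ge0$, $\lambda,\gamma\in(0,1]$ and $K,H,\nu\ge1$ satisfy:
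\begin{enumerate}[(i)]
\item $\sum_j\ip r{\psi_j}^2\le\eps^2$ and $\lambda\sum_j\min\{1,c_j^2\}\|\Pi_{W_j}r\|^2\le\eps^2$;
\item $\sum_{j\in S}\|\psi_j\|^2\le H^2$ for every index set $S$ with $\sum_{j\in S}c_j^2\le1$;
\item $\|\Pi_{V_{\mathcal S}}r\|^2\le\nu\sum_{W\in\mathcal S}\|\Pi_Wr\|^2$ for every $\mathcal S$;
\item $\|\Pi_{W_j}r_{V_{\mathcal S}}\|\ge\gamma$ whenever $W_j\not\subset V_{\mathcal S}$.
\end{enumerate}
Then some $V=V_{\mathcal S}$ satisfies
\[
\max\Big\{|\cL-Q_V|,\ \|r-r_V\|^2,\sum_{j:\,W_j\not\subset V}c_j^2\Big\}\le\frac{48\,\nu KH^2}{\lambda\gamma^2}\,\eps^2 .
\]
\end{lemma}

\begin{proof}
Put $\tau=\gamma/(4H\sqrt K)$ and $A=(4/\gamma)\sqrt{\nu K/\lambda}\ge1$. Let $\mathcal S$ consist of the spaces $W$ with
\[
\sum_{j:\,W_j=W}\min\{1,c_j^2\}\ge\tau^2,
\]
and let $V=V_{\mathcal S}$. By (i) and (iii),
\begin{equation}\label{eq:heavy}
\|\Pi_Vr\|\le\sqrt{\nu/\lambda}\;\eps/\tau=AH\eps .
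\end{equation}
Let $S=\{j:W_j\not\subset V\}$, $c_S=(\sum_{j\in S}c_j^2)^{1/2}$ and $g=\sum_{j\in S}c_j\psi_j$. Then $\bm f-g\in V$. For $j\in S$ the space $W_j$ is nonzero and is not in $\mathcal S$, so $\sum_{j\in S}\min\{1,c_j^2\}\le K\tau^2<1$. Hence, using (ii),
\[
c_S\le\frac{\gamma}{4H},\qquad \|g\|\le Hc_S\le\frac\gamma4 .
\]

We claim that in fact $c_S\le A\eps$. If $\|\Pi_Vr\|>\gamma/4$, then $c_S\le\|\Pi_Vr\|/H$, and \eqref{eq:heavy} gives the claim. Otherwise $\|r-r_V\|\le\gamma/2$ by \eqref{eq:id}. Then (iv) gives $\|\Pi_{W_j}r\|\ge\gamma/2$ for every $j\in S$, and (i) gives $c_S\le2\eps/(\gamma\sqrt\lambda)\le A\eps$.

It follows that $\|g\|\le AH\eps$. By the first inequality in (i), also $|\ip rg|\le c_S\eps\le A\eps^2$. Inserting these bounds and \eqref{eq:heavy} in \eqref{eq:id}, we obtain $\|r-r_V\|^2\le2A^2H^2\eps^2$ and $|\cL-Q_V|\le3A^2H^2\eps^2$. Since $3A^2=48\nu K/(\lambda\gamma^2)$, the lemma follows.
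\end{proof}

\begin{lemma}\label{lem:geom}
Let $R\ge0$, $\Lambda=1+x_m+R$ and $\lambda=h^2/(5\Lambda^2)$. Whenever \eqref{eq:flow} holds and $b_j\ge-R$,
\begin{equation}\label{eq:neuron}
\lambda\min\{1,c_j^2\}\|\Pi_{W(b_j)}r\|^2\le\dot b_j^2+\dot c_j^2 .
\end{equation}
The singular values of the matrix $[\xi_0,\dots,\xi_{m-1}]$ lie in $[h/5,\,m(1+x_m)]$. Consequently, for $V\in\cV$,
\begin{equation}\label{eq:frame}
\frac{h^2}{25}\|\Pi_Vr\|^2\le\sum_{k:\,\xi_k\in V}\ip r{\xi_k}^2\le m^2(1+x_m)^2\|\Pi_Vr\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $b,c,W,\psi,\chi$ for the objects belonging to neuron $j$. If $b\ge x_m$, then $W=\{0\}$. If $b<x_m$ is a training point, then $\|\psi\|\ge h$, so $\|\Pi_Wr\|\le|\dot c|/h$. If $x_{m-1}<b<x_m$, then $\|\Pi_Wr\|=|r_m|$ and $\dot b=cr_m$. This proves \eqref{eq:neuron} in these three cases.

In the remaining case, $b<x_{m-1}$ is not a training point and $\dot b=c\ip r\chi$. Let $\mu\in(0,\Lambda]$ be the mean of the nonzero entries of $\psi$. The vector $\psi-\mu\chi$ is orthogonal to $\chi$. Its last two entries differ by at least $h$, so its squared norm is at least $h^2/2$. Therefore
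\[
\|\Pi_Wr\|^2\le\ip r\chi^2+\frac4{h^2}\big(\ip r\psi^2+\Lambda^2\ip r\chi^2\big)\le\frac1\lambda\big(\ip r\chi^2+\ip r\psi^2\big),
\]
which gives \eqref{eq:neuron}.

The upper bound on the singular values follows from the Frobenius norm. For the lower bound, let $v=\sum_{k=0}^{m-1}\alpha_k\xi_k$. Then $\alpha_0=v_1$, and $\alpha_1+\dots+\alpha_k$ is the slope $(v_{k+1}-v_k)/(x_{k+1}-x_k)$. The vector of slopes has norm at most $2\|v\|/h$. Taking differences gives $\|\alpha\|^2\le(1+16/h^2)\|v\|^2\le25\|v\|^2/h^2$. The same bounds hold for any submatrix formed from some of the columns, and \eqref{eq:frame} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a time when \eqref{eq:flow} and \eqref{eq:energy} hold, apply Lemma~\ref{lem:key} with $W_j=W(b_j)$, $\psi_j=\psi(b_j)$, $\eps=\|\dot\theta\|$ and $K=2m$. Hypothesis (i) follows from \eqref{eq:flow} and \eqref{eq:neuron}. Hypothesis (ii) holds with $H^2=nm\Lambda^2$. Every basis vector in $V_{\mathcal S}$ lies in some $W\in\mathcal S$, so \eqref{eq:frame} gives (iii) with $\nu=25m^2\Lambda^2/h^2$. Hypothesis (iv) holds with $\gamma=\gamma_p$. With these values, $48\nu KH^2/(\lambda\gamma^2)=1/\kappa$.
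\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

\begin{proof}
Let $V=\sum_{\beta\in\mathcal B}W(\beta)$ and $W(b)\not\subset V$ be as in the definition of $\gamma_p$. Choose $\xi_k\in W(b)\setminus V$ and put $\zeta=\Pi_{V^\perp}\xi_k$. In the basis expansion of $\zeta$ the coefficient of $\xi_k$ is $1$, so $\|\zeta\|\ge h/5$ by Lemma~\ref{lem:geom}. Since $\ip{r_V}{\xi_k}=-\ip y\zeta$,
\begin{equation}\label{eq:zeta}
\|\Pi_{W(b)}r_V\|\ge\frac{|\ip y\zeta|}{\|\xi_k\|}\ge\frac{h}{5m(1+x_m)}\cdot\frac{|\ip y\zeta|}{\|\zeta\|}.
\end{equation}

We count the possible vectors $\zeta$. Call $\beta\in\mathcal B$ \emph{free} if it is not a training point. The free points cut the training points into consecutive blocks. Let $V'$ be the sum of $W(\beta)$ over the free points. It consists of the vectors that are affine in $x$ on each block having a free point to its left, and zero on the remaining block if there is one. Each $\xi_i$ differs by an element of $V'$ from its restriction to the block containing $x_{\max\{i,1\}}$. Hence $V$ is an orthogonal sum of spaces supported on single blocks, and $\zeta$ is determined by:
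\begin{itemize}
\item the index $k$ and the two ends of the block containing $x_{\max\{k,1\}}$;
\item whether a free point lies to the left of this block;
\item the at most $p$ elements of $\mathcal B\cap\{x_1,\dots,x_{m-1}\}$ in this block.
\end{itemize}
So there are at most $2m^{p+3}$ possible vectors $\zeta$, and they do not depend on $y$.

Each $\ip y\zeta/\|\zeta\|$ is Gaussian with variance $\sigma^2$, so it lies in $[-\mu,\mu]$ with probability at most $\mu/\sigma$. Take $\mu=\delta\sigma/(2m^{p+3})$ and combine a union bound with \eqref{eq:zeta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

\begin{proof}
Put $E(t)=\cL(t)-\cL_\infty$ and $\eps(t)=\|\dot\theta(t)\|$. We discard the null set of times at which \eqref{eq:flow} or \eqref{eq:energy} fails. The residual is bounded because the loss does not increase. Each knot is bounded above because $\dot b_j=0$ when $b_j>x_m$.

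Suppose first that $\theta$ converges. At the stationary limit, \eqref{eq:neuron} shows that $r\perp W(b_j)$ whenever $c_j\ne0$. So $r=r_V$ for the sum $V$ of these spaces, and $\cL_\infty\in\cQ$. For generic labels, Theorem~\ref{thm:main} and Corollary~\ref{cor:stair} give exponential convergence. If $E$ vanishes at some time, then $\theta$ is constant afterwards and the theorem follows. We therefore assume from now on that $E>0$.

Let $\alpha=1/(2n+1)$ and $q=1+\alpha/2$. Call a time \emph{fast} if $\eps\ge E^{1/q}$, and \emph{slow} otherwise. Let $\cF$ be the set of fast times. On $\cF$ we have $\eps\le-\dot EE^{-1/q}$ and $1\le-\dot EE^{-2/q}$. Since $1<q<2$, integration as in \L ojasiewicz's length argument \cite{Loj} gives
\begin{equation}\label{eq:fast}
\int_{\cF}\eps\,dt\le\int_0^\infty-\dot EE^{-1/q}\,dt<\infty,\qquad |\cF\cap[0,t]|\le\frac{C}{E(t)}.
\end{equation}
Here and below, constants may depend on the solution. The task is to understand the slow times. \emph{In statements about slow times, limits and the symbols $O$, $o$ refer to $t\to\infty$ through slow times.}

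\medskip\noindent\textbf{Step 1: separating large and small coefficients.}
Fix $R\ge0$. At a slow time with $E<1$, put $\bar\eps=E^{1/q}$ and $\rho=\bar\eps^{\,\alpha}$. One of the $n+1$ intervals $[\rho^{i+1},\rho^i)$, $0\le i\le n$, contains no $|c_j|$. For this $i$ put $\tau=\rho^i$ and $\omega=\bar\eps/\tau$, and define
\[
U=\sum_{j:\ b_j\ge-R,\ |c_j|\ge\tau}W(b_j),\qquad g=\sum_{j:\ b_j\ge-R,\ |c_j|<\rho\tau}c_j\psi(b_j).
\]
By \eqref{eq:neuron} and \eqref{eq:frame}, $\|\Pi_Ur\|=O(\omega)$. Also $\|g\|=O(\rho\tau)$, and $|\ip rg|=O(\rho\bar\eps)$ because $\ip r{\psi(b_j)}=-\dot c_j$. Finally, $\omega^2\le\bar\eps^{\,2}\rho^{-2n}=\rho\bar\eps$, and $\rho\bar\eps=E^{(1+\alpha)/q}=o(E)$. Thus, at slow times,
\begin{equation}\label{eq:split}
\eps\le E^{1/q}\le\omega,\quad \|\Pi_Ur\|=O(\omega),\quad \|g\|=o(1),\quad \omega^2+\omega\|g\|+|\ip rg|=o(E).
\end{equation}
This has the following consequence.
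\begin{quote}
$(\ast)$ There is no sequence of slow times tending to infinity along which spaces $V\in\cV$ satisfy $\bm f-g\in V$ and $\|\Pi_Vr\|=O(\omega)$.
\end{quote}
Indeed, pass to a subsequence along which $V$ is fixed. By \eqref{eq:id} and \eqref{eq:split}, $\cL\to Q_V$, so $Q_V=\cL_\infty$. Dropping the term $-\frac12\|\Pi_{V^\perp}g\|^2$ in \eqref{eq:id} then gives $E\le o(E)$, a contradiction.

\medskip\noindent\textbf{Step 2: the convergent case.}
Let $B=\max_j(-b_j)$. If $B\le R$, then $\bm f-g\in U$. By $(\ast)$, for each $R$ all sufficiently large times with $B\le R$ are fast. Since $|\dot B|\le\eps$, every late crossing of a fixed interval $[R,R+1]$ by $B$ contributes at least $1$ to $\int_\cF\eps$. There are therefore only finitely many such crossings, and either $B$ is bounded or $B\to\infty$.

If $B$ is bounded, all large times are fast. Then $\theta$ converges by \eqref{eq:fast}, and $-\dot E\ge E^2$ for large $t$, so $E=O(1/t)$. This completes case (a). From now on $B\to\infty$. By \eqref{eq:fast}, the set of slow times is then unbounded.

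\medskip\noindent\textbf{Step 3: the escaping knots.}
We use Step 1 with $R=0$. Call a neuron \emph{outer} if $b_j<0$, and put $G_0=\ip r{\xi_0}$ and $G_1=\ip r{\xi_1}$. An outer neuron has $\psi(b_j)=\xi_1-b_j\xi_0$, so
\begin{equation}\label{eq:outer}
\dot b_j=c_jG_0,\qquad \dot c_j=b_jG_0-G_1 .
\end{equation}
The leftmost knot gives $B|G_0|\le|G_1|+\eps$. If $G_1=O(\omega)$ along an unbounded sequence of slow times, then also $G_0=O(\omega)$, and by \eqref{eq:frame} the space $U+\spn\{\xi_0,\xi_1\}$ contradicts $(\ast)$. Hence $\omega=o(|G_1|)$ at slow times. In particular $\xi_1\notin U$ at large slow times. Moreover, \eqref{eq:outer} gives $b_jG_0=(1+o(1))G_1$ for every outer neuron, so all outer knots equal $-(1+o(1))B$ at slow times.

Thus a fixed compact subinterval of $(-\infty,0)$ contains no knot at large slow times. As in Step 2, each knot crosses it only finitely often. So each knot either is bounded or tends to $-\infty$. Let $J\neq\emptyset$ index the knots of the second kind, and let $N=|J|$. The neurons in $J$ are outer at all large times, and they are the only outer neurons at large slow times. Define
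\[
\ell=-\frac1N\sum_{j\in J}b_j,\qquad s=\sum_{j\in J}c_j,\qquad \tilde b_j=b_j+\ell,\qquad \tilde c_j=c_j-\frac sN,
\]
\[
P=\sum_{j\in J}\tilde b_j\tilde c_j,\qquad D=\Big(\sum_{j\in J}(\tilde b_j^2+\tilde c_j^2)\Big)^{1/2}.
\]
Then $\ell\to\infty$ and $2|P|\le D^2$. By \eqref{eq:outer}, $\frac{d}{dt}\tilde b_j=G_0\tilde c_j$ and $\frac{d}{dt}\tilde c_j=G_0\tilde b_j$. Subtracting means does not increase the Euclidean norm of the velocity. So at all large times, fast or slow,
\begin{equation}\label{eq:moments}
\begin{gathered}
N\dot\ell=-sG_0,\qquad \dot P=G_0D^2,\qquad \tfrac{d}{dt}D^2=4G_0P,\\
N\dot\ell^2\le\eps^2,\qquad D|G_0|\le\eps,\qquad |\ell G_0+G_1|\le\eps .
\end{gathered}
\end{equation}
Let $a$ be the first entry of $\bm f$, which is bounded. Only outer neurons contribute to it, so $a=-\sum_{j\in J}c_jb_j=s\ell-P$ at large slow times. At such times we therefore have
\begin{equation}\label{eq:slow}
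s\ell=a+P,\qquad \ell G_0=-(1+o(1))G_1,\qquad |G_1|\ge E^{1/q}.
\end{equation}
In particular $G_0=O(1/\ell)$ at slow times.

\medskip\noindent\textbf{Step 4: the excess loss at slow times.}
Put $V=U+\spn\{\xi_0\}$, $e=r-r_V$ and $a_V=(\Pi_Vy)_1$. The vectors in $U$ have first entry zero, so $\Pi_Vy\in a_V\xi_0+U$. At large slow times $\bm f\in a\xi_0+s\xi_1+g+U$, and hence
\begin{equation}\label{eq:e}
e=(a-a_V)\xi_0+s\xi_1+g+u,\qquad u\in U .
\end{equation}
We have $\|\Pi_Vr\|=O(\omega+|G_0|)=o(1)$. Applying \eqref{eq:id} with $g+s\xi_1$ in place of $g$ gives
\begin{equation}\label{eq:esmall}
\|e\|\le|s|\,\|\xi_1\|+o(1).
\end{equation}
Now $|\cL-Q_V|=O(\|e\|)$ and $\cQ$ is finite. So there is $s_0>0$ such that $Q_V=\cL_\infty$ at all large slow times with $|s|\le s_0$.

The space $U$ is spanned by basis vectors other than $\xi_0$ and $\xi_1$, so \eqref{eq:e} gives $|s|+\|u\|=O(\|e\|+\|g\|)$. By \eqref{eq:moments} and \eqref{eq:slow}, $sG_1=-(a+P)G_0+O(\omega|s|)$. Taking the inner product of \eqref{eq:e} with $r$ and using \eqref{eq:split}, we get
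\[
\ip re=-(a_V+P)G_0+O(\omega\|e\|)+o(E).
\]
Insert this in \eqref{eq:id0} and use $C\omega\|e\|-\frac12\|e\|^2\le\frac12C^2\omega^2=o(E)$. The result is
\begin{equation}\label{eq:excess}
(1-o(1))E\le-(a_V+P)G_0\qquad\text{at slow times with }|s|\le s_0 .
\end{equation}

\medskip\noindent\textbf{Step 5: $D$ is bounded.}
By \eqref{eq:moments}, $D^4-4P^2$ is constant for large $t$. Since $a$ and $a_V$ are bounded, there is $D_0\ge1$ such that $D>D_0$ implies $|P|>\max\{|a|,|a_V|\}$. Let $\Phi=\log\max\{D,D_0\}$. Then $\dot\Phi=0$ almost everywhere on $\{D\le D_0\}$. At large times with $D>D_0$ we have $\dot\Phi=2G_0P/D^2\le|G_0|$, and there are three cases.
\begin{itemize}
\item At a fast time, $|G_0|\le\eps\le-\dot EE^{-1/q}$ by \eqref{eq:moments}.
\item At a slow time with $|s|\le s_0$, \eqref{eq:excess} gives $(a_V+P)G_0<0$. Since $|P|>|a_V|$, we get $PG_0<0$ and $\dot\Phi<0$.
\item At a slow time with $|s|>s_0$, \eqref{eq:slow} gives $s_0\ell\le2|P|\le D^2$. Therefore
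\[
-\dot E\ge D^2G_0^2\ge s_0\ell G_0^2\ge\tfrac12s_0E^{1/q}|G_0| .
\]
\end{itemize}
In every case $\dot\Phi\le-C\dot EE^{-1/q}$, which is integrable. Hence $D$ and $P$ are bounded.

\medskip\noindent\textbf{Step 6: the rates for arbitrary labels.}
By \eqref{eq:slow} we now have $s=O(1/\ell)$ at slow times. So \eqref{eq:excess} holds at all large slow times, and $\cL_\infty=Q_V\in\cQ$. It follows that $E=O(|G_0|)=O(1/\ell)$ at slow times.

By \eqref{eq:esmall}, $e\to0$ at slow times. Its first entry is $a-a_V$, and $a_V$ takes finitely many values. Hence $|a_V|\le2|a|\le2(|s|\ell+|P|)$ at large slow times. By \eqref{eq:moments}, $|sG_0|\le N\eps$ and $|PG_0|\le D\eps$. So \eqref{eq:excess} also gives $E=O(\ell\eps)$.

Multiplying the two bounds, we obtain $E^2\le C\eps$ at large slow times. The same inequality holds at fast times by definition. Therefore $\frac{d}{dt}E^{-3}=3\eps^2/E^4\ge3/C^2$ for almost all large $t$, and $E=O(t^{-1/3})$.

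Next, $N\ell^2\dot\ell=-(s\ell)(\ell G_0)$ is bounded at large slow times, and $\dot\ell$ is integrable over $\cF$. For a large fixed $T$, the function $\ell^*(t)=\max_{[T,t]}\ell$ thus satisfies $(\ell^*)^3\le C(1+t+(\ell^*)^2)$. So $\ell=O(t^{1/3})$. Since $|b_j+\ell|\le D$ for $j\in J$, all assertions for arbitrary labels are proved.

\medskip\noindent\textbf{Step 7: the exact law for generic labels.}
For generic labels, the equation $Q_V=\cL_\infty$ determines $V$. So $V$ is the same at all large slow times, and it contains $\xi_0$ but not $\xi_1$. If $\ip{r_V}{\xi_1}=0$, then $V+\spn\{\xi_1\}$ has the same level as $V$. If $a_V=0$, then $\Pi_Vy\in U$, and $U$ has the same level as $V$. Both are excluded, so $\Gamma\ne0$. Since $e\to0$, we have $a\to a_V$ and $G_1\to\ip{r_V}{\xi_1}$ at slow times.

We claim that $D\to0$. By \eqref{eq:slow}, $G_0$ has a fixed sign at large slow times. So $\dot P=G_0D^2$ does not change sign there, while $|\dot P|\le D\eps$ is integrable over the large fast times. As $P$ is bounded, $\int^\infty|G_0|D^2\,dt<\infty$. Since $|\frac{d}{dt}D^2|\le2|G_0|D^2$, the function $D$ converges. If its limit were positive, $G_0$ would be integrable. Then $\dot\ell=-sG_0/N$ would be integrable over the slow times as well as over $\cF$, contradicting $\ell\to\infty$. This proves the claim, and hence $P\to0$.

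From \eqref{eq:moments}, \eqref{eq:slow} and \eqref{eq:excess} we conclude that
\begin{equation}\label{eq:limit}
N\ell^2\dot\ell\to\Gamma,\qquad E\le\frac{\Gamma+o(1)}{\ell}\qquad\text{at slow times}.
\end{equation}
Since $E>0$ and $\Gamma\ne0$, we have $\Gamma>0$. Thus $\dot\ell>0$ at large slow times, and by \eqref{eq:fast}, $\ell\ge\ell(t)-1$ on $[t,\infty)$ when $t$ is large. The fast times therefore contribute only $O(\ell(t)^{-2})$ to the integral $\int_t^\infty\dot\ell/\ell^2=1/\ell(t)$. Consequently, as $t\to\infty$ through all times,
\begin{equation}\label{eq:lower}
E(t)=\int_t^\infty\eps^2\ge\int_{[t,\infty)\setminus\cF}N\dot\ell^2=(\Gamma+o(1))\int_{[t,\infty)\setminus\cF}\frac{\dot\ell}{\ell^2}=\frac{\Gamma+o(1)}{\ell(t)} .
\end{equation}

By \eqref{eq:fast}, \eqref{eq:lower} and Step 6, $|\cF\cap[0,t]|=O(t^{1/3})$. Now integrate $\frac{d}{dt}\ell^3$ up to time $t$. By \eqref{eq:limit} the slow times contribute $(3\Gamma/N+o(1))t$, and by \eqref{eq:fast} the fast times contribute $O(t^{2/3})$. Hence $\ell(t)\sim(3\Gamma t/N)^{1/3}$, which is the first half of \eqref{eq:law}.

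Finally, every large $t$ is preceded by a slow time $t'=t-O(t^{1/3})$. Then $\ell(t')\sim\ell(t)$, so $E(t)\le E(t')\le(\Gamma+o(1))/\ell(t)$. Together with \eqref{eq:lower}, this gives $E\sim\Gamma/\ell$, which is the second half of \eqref{eq:law}.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:key} with $W_j=W(w_j)$, $\psi_j=\psi(w_j)$ and $\eps=\|\dot\theta\|$. Since $w\in T(w)$ and $\psi(w)=A_ww$, we have $\psi_j\in W_j$. Let $K$ be the number of distinct spaces $W(w)$.

(i) The first inequality follows from the equation for $\dot c_j$. For $v\in T(w_j)$, the terms with $w_j\cdot z_k=0$ drop out of $v\cdot\dot w_j$, so $v\cdot\dot w_j=-c_j\ip r{A_{w_j}v}$. Hence
\[
\|\dot w_j\|^2\ge c_j^2\|A_{w_j}^*r\|^2\ge\lambda c_j^2\|\Pi_{W_j}r\|^2,
\]
where $\lambda$ is the minimum of $1$ and the squares of the nonzero singular values of the finitely many maps $A_w$.

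(ii) We use the standard balance law \cite{DuHuLee}. By \eqref{eq:flow2}, $w_j\cdot\dot w_j=-c_j\ip r{\psi_j}=c_j\dot c_j$, so $\|w_j\|^2-c_j^2$ is constant. If $\sum_{j\in S}c_j^2\le1$, then $\sum_{j\in S}\|w_j\|^2\le1+\Delta$. So we may take $H^2=(1+\sum_k\|z_k\|^2)(1+\Delta)$.

(iii) For each of the finitely many families $\mathcal S$ of spaces $W(w)$, the operator $\sum_{W\in\mathcal S}\Pi_W$ is positive definite on $V_{\mathcal S}$ and vanishes on its orthogonal complement. This gives a constant $\nu$ depending only on the inputs.

(iv) If $V\in\cV$ and $\Pi_{W(w)}r_V=0$, then $Q_{V+W(w)}=Q_V$, so $W(w)\subset V$ by genericity. Let $\gamma$ be the minimum of $1$ and the finitely many positive numbers $\|\Pi_{W(w)}r_V\|$ with $W(w)\not\subset V$.

Lemma~\ref{lem:key} and \eqref{eq:energy} now give \eqref{eq:main} with
\[
\kappa_0=\frac{\lambda\gamma^2}{48\,\nu K\,(1+\sum_k\|z_k\|^2)},
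\]
which depends only on the data. The proof of Corollary~\ref{cor:stair} applies without change.
\end{proof}

\end{document}
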